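# COLLAPSE AND SPONTANEOUS CLASSIFICATION IN THE SELF-REINFORCING GAUSSIAN-KERNEL PERCEPTRON

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A perceptron with a Gaussian similarity kernel and no decay receives independent stimuli and reinforces whichever of its two responses it happens to give. Three theorems describe its terminal behavior, in any dimension and from any smooth integrable initial signal.

In every log-concave environment, at every kernel width, the response almost surely becomes constant. Among smooth positive densities, only the log-concave ones retain this property under all log-concave reweightings.

In two kinds of mixture, the response almost surely becomes constant on the core of each class, and sufficiently many randomly started responses distinguish all the classes. The first kind consists of strongly log-concave classes on disjoint convex bodies, with a narrow enough kernel. The second consists of spherical Gaussian classes of equal variance, with a separation which does not depend on the dimension.

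For two equally likely Gaussian classes of this kind, the critical separation at which a lasting dichotomy becomes possible is found exactly.

---

## 1. WHAT A PERCEPTRON CAN FIND BY ITSELF

Rosenblatt *(ref. 16)* wished to know whether a machine which learns only from its own responses can arrive at classes which are really present in its environment. He called a perceptron "Class C" if it ends by giving one response to everything. He attributed this failure to unlimited growth of the memory, and proposed decay as the remedy. He later acknowledged that the argument was not rigorous, and his appendix gives an exception to it.

In the published discussion he suggested that the environment also decides the matter. If two forms are joined by a continuum of equally frequent intermediate forms, there is no ground for separating them. If there is a cleft between two modes, there may be. He left open how broad the cleft must be.

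We take up this question for the simplest system, the one without decay. There are two difficulties. The boundary between the responses may have any shape, and a bad boundary is continually reinforced by the decisions which it produces. One must therefore show that every such boundary is unstable. One must then show that the random process really abandons unstable boundaries, although its steps become ever smaller.

## 2. EARLIER WORK

Learning from one's own responses is now called self-training. Oymak and Gulcu *(ref. 13)* analyze it for linear classifiers and two Gaussian classes. Frei, Zou, Chen and Gu *(ref. 7)* obtain nearly Bayes-optimal error, with rates, for a linear classifier and two rotationally symmetric classes, provided that the initial error is below a fixed constant. Wei, Shen, Chen and Ma *(ref. 17)* treat nonlinear classifiers, and use Gaussian isoperimetry to verify an expansion hypothesis. Their guarantees concern minimizers of an objective, and leave aside whether training reaches them.

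The geometric precedent is the theorem of Casten and Holland *(ref. 5)* and Matano *(ref. 11)*: a scalar reaction-diffusion equation with Neumann conditions has no stable nonconstant equilibrium in a convex domain. Our test of stability, a uniform displacement of the boundary along its normal, is classical for minimal surfaces. Laux and Lelmi *(ref. 10)* connect threshold dynamics on data with weighted perimeter as the range of interaction vanishes. Here the range is fixed.

Theorems on the avoidance of unstable equilibria *(refs. 12, 14)*, including those for order-preserving systems *(ref. 3)*, concern smooth drifts in finitely many dimensions. Our state is a function, and the drift need not be Lipschitz. We borrow from urn theory *(ref. 8)* the idea of comparing a process with a slightly favored copy.

So far as I know, there has been no previous theorem which locates the terminal boundaries of nonlinear self-training in these environments from an arbitrary start.

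## 3. ORGANIZATION OF THE SYSTEM

A stimulus is a point $x\in\mathbb R^d$. There is an association unit at each $z\in\mathbb R^d$, with activity proportional to $\exp(-|x-z|^2/s^2)$. The generalization coefficient of two stimuli is the inner product of their activities. After normalization it is

$$K(x,y)=K_y(x)=\exp(-|x-y|^2/2s^2).$$

We call $s$ the *width*. Unless it is displayed, we rescale so that $s=1$.

The stimuli $X_1,X_2,\dots$ are independent, with a law $\mu$ having a bounded lower semicontinuous density $\rho$. A log-concave density is taken to vanish outside the interior of its support, and then meets this requirement. The response $R_n$ and the signal $V_n$ obey

$$R_n=\operatorname{sgn}V_{n-1}(X_n),\qquad V_n=V_{n-1}+R_nK_{X_n},\tag{1}$$

where $\operatorname{sgn}0=1$. This is Rosenblatt's alpha system, with the sign of reinforcement set by the response.

A *start* is any $V_0\in C^1(\mathbb R^d)$ with $c_0=\int|V_0|\,d\mu<\infty$. A *random start* is a centered Gaussian field with covariance $K$, independent of the stimuli. It corresponds to independent initial values of the association units, and is almost surely a start.

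Let $H$ be the reproducing kernel Hilbert space of $K$. Its members are real analytic, and $|h|,|\nabla h|\le\|h\|$ everywhere. Put

$$Tf=\int K_yf(y)\,d\mu(y),\qquad D=T1,\qquad \nu_x(dy)=\frac{K(x,y)\,\mu(dy)}{D(x)}.$$

Thus $\nu_x$ is the environment as seen from $x$. We have $\langle h,Tf\rangle=\int hf\,d\mu$. Since $T:L^2(\mu)\to H$ is Hilbert–Schmidt, the convex set $Z=\{Tf:|f|\le1\}$ is compact. It lies in the unit ball.

An *equilibrium* is a nonzero $h$ with $h=T\operatorname{sgn}h$. Its zero set has locally finite $(d-1)$-dimensional measure, by analyticity *(ref. 6, §3.4)*. Hence $A=\{h>0\}$ has locally finite perimeter. Let $S$ be the perimeter measure of $A$, multiplied by $\rho$. It is carried by the zeros of $h$.

We call $h$ *stable* if

$$2\iint K(x,y)\psi(x)\psi(y)\,dS(x)\,dS(y)\le\int|\nabla h|\,\psi^2\,dS\tag{2}$$

for every bounded Borel $\psi\ge0$ of bounded support. The right side measures the signal needed to displace the boundary by $\psi$. The left side measures the signal returned by the stimuli which this displacement captures.

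## 4. THE TERMINAL STATES

Let $L$ be the set of limit points of $(V_n-V_0)/n$ in $H$.

**PROPOSITION:**

*For every such environment and every start, almost surely, $(V_n-V_0)/n$ approaches $L$, and $L$ is a compact connected set of equilibria of equal norm. At least one member of $L$ is stable.*

The proof has four parts. Let the stimuli arrive at the times of a Poisson process of rate one, which does not change $L$. Write

$$W_t=V_t-V_0,\qquad f_t=\operatorname{sgn}V_t,\qquad h_t=\frac1t\int_0^tTf_u\,du,\qquad M_t=W_t-th_t.$$

Then $h_t\in Z$, and $M_t$ is an $H$-valued martingale with $\mathbf E\|M_t\|^2=t$. Almost surely $\int_1^\infty\|M_t\|t^{-2}dt<\infty$. Also $M_t/t\to0$, by Doob's inequality on dyadic intervals. Thus $L$ is the limit set of the continuous path $h_t$, and is compact and connected.

### (a) Approach to equilibrium

Put $G(h)=\int|h|\,d\mu-\|h\|^2$. For $h=Tf\in Z$ this equals $\int(|h|-hf)\,d\mu$. It is nonnegative, and vanishes only at zero and at equilibria. Since $th_t'=Tf_t-h_t$ and $|h_t|-h_tf_t\le2|h_t-V_t/t|$,

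$$\frac t2\,\frac d{dt}\|h_t\|^2\ \ge\ G(h_t)-\frac{2(c_0+\|M_t\|)}t .$$

It follows that $\|h_t\|$ converges and that $\int_1^\infty G(h_t)\,dt/t<\infty$. As $G(h_t)$ is Lipschitz in $\log t$, it tends to zero. Either $h_t\to0$, or $L$ consists of equilibria of equal norm.

In the second case, $f_t\to\operatorname{sgn}h$ almost everywhere along any sequence on which $h_t\to h$. Consequently $Tf_t-h_t\to0$, and for each fixed $\Lambda>1$,

$$\sup_{t\le u\le\Lambda t}\|h_u-h_t\|\to0.\tag{3}$$

### (b) Two nearly identical perceptrons

Fix a time $n\ge1$. Let $V^+$ and $V^-$ agree with $V$ until that time, and let both receive all subsequent ordinary stimuli. Supply also an independent Poisson stream of *extra* stimuli, with intensity $t^{-2/3}dt\,\mu(dx)$ for $t>n$. The copy $V^+$ learns from an extra stimulus only if it responds $+1$, and $V^-$ only if it responds $-1$.

The gap $\Delta=V^+-V^-$ stays nonnegative, by induction on the arrivals. An ordinary stimulus $y$ adds $2K_y$ to it if $V^-(y)<0\le V^+(y)$, and otherwise adds nothing. An extra stimulus adds $K_y$ or $2K_y$.

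Each copy obeys (1) for the stimuli it accepts. After time $n$ these have intensity

$$\big(1+t^{-2/3}\mathbf 1\{f^\pm_{t-}(x)=\pm1\}\big)\,dt\,\mu(dx).$$

By the likelihood formula for point processes *(ref. 9)*, the likelihood ratio against the original process has, at all times, second moment at most

$$\exp\int_n^\infty t^{-4/3}dt=\exp(3n^{-1/3}).$$

The law of the whole path of either copy is therefore absolutely continuous with respect to that of $V$, and tends to it in total variation as $n\to\infty$.

Let $Y$ be a bounded measurable function of the path, and let $\mathcal F_n$ be the history up to time $n$. By martingale convergence, $Y-\mathbf E(Y\mid\mathcal F_n)\to0$ in probability. The same then holds for each copy. Since the copies share their history up to time $n$,

$$Y(V^+)-Y(V^-)\to0\quad\text{in probability as }n\to\infty.\tag{4}$$

### (c) The signal does not vanish

Let $\Omega_0=\{h_t\to0\}$, and put

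$$F_t=\int|V_t|\,d\mu,\qquad \Psi_t=\frac{F_t}t-\frac{\|W_t\|^2}{2t^2},\qquad g_t=Tf_t-\frac{W_t}t.$$

Between arrivals, $\Psi_t'\ge-\langle g_t,W_t\rangle/t^2-c_0/t^2$. When $W$ jumps by a unit vector $\xi$, convexity of the absolute value shows that $\Psi$ jumps by at least $\langle g_{t-},\xi\rangle/t-1/(2t^2)$. Hence

$$\Psi_t-\Psi_n\ge\int_n^t\|g_u\|^2\frac{du}u+\beta_t-\frac{c_0}n-\sum_{\text{arrivals }u>n}\frac1{2u^2},\tag{5}$$

where $\beta_t=\int_n^t\langle g_{u-},dM_u\rangle/u$. The last sum has mean $1/(2n)$. The first integral is at least $n\langle\beta\rangle_t$, where $\langle\beta\rangle$ is the predictable quadratic variation.

Suppose that $|\beta_t|>a/n+n\langle\beta\rangle_t$ for some $t$. Then, for some integer $j\ge0$, $|\beta|$ exceeds $2^ja/n$ before $\langle\beta\rangle$ reaches $2^{j+1}a/n^2$. By Doob's inequality the probability is at most $\sum_j2^{1-j}/a=4/a$.

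On $\Omega_0$ we have $\Psi_t\to0$. Thus (5) bounds $n\Psi_n$ from above, on $\Omega_0$, by a tight family of random variables. On the other hand,

$$\|W_n\|^2=n\langle W_n,h_n\rangle+\langle W_n,M_n\rangle\le n(F_n+c_0)+\tfrac14\|W_n\|^2+\|M_n\|^2,$$

so that

$$n\Psi_n\ge\tfrac13F_n-\tfrac23\big(c_0+\|M_n\|^2/n\big).$$

The variables $F_n\mathbf 1_{\Omega_0}$ are therefore tight.

Now use the two copies. The number of extra stimuli between $n$ and $2n$ is of order $n^{1/3}$, so

$$F^+_{2n}+F^-_{2n}\ge\int\Delta_{2n}\,d\mu\to\infty\quad\text{in probability.}$$

By tightness and convergence in total variation, the probability that both copies lie in $\Omega_0$ tends to zero. By (4), it also tends to $\mathbf P(\Omega_0)$. Hence $\mathbf P(\Omega_0)=0$.

### (d) Disagreements multiply at an unstable boundary

For a measure $\ell$, we write $\ell(\Gamma)=\int\Gamma\,d\ell$.

**LEMMA 1:** *Let $h$ be an unstable equilibrium. There are an open ball $B$ about the origin, a nonzero finite positive measure $\ell$ on $B$, and numbers $\lambda>1$, $\delta>0$ with the following property. Suppose that $g\in C^1(B)$, with $|g-h|\le\delta$ and $|\nabla g-\nabla h|\le\delta$ on $B$. Suppose that $\Gamma=\sum a_iK_{y_i}$, with $y_i\in B$, $a_i\ge0$ and $\sum a_i\le\delta$. Then*

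$$\int_{B\cap\{-\Gamma\le g<0\}}2\ell(K_y)\,d\mu(y)\ge\lambda\,\ell(\Gamma).\tag{6}$$

To prove this, choose $B$ to contain the support of a function violating (2). The violation persists if $|\nabla h|$ is replaced by $p=|\nabla h|+\eta$, for small $\eta>0$. The operator

$$\chi\mapsto\frac2p\int_BK(\cdot,y)\chi(y)\,dS(y)$$

is compact and self-adjoint on $L^2(B,p\,dS)$, and has a positive kernel. Its largest eigenvalue $\lambda_0$ exceeds one and has a nonnegative eigenfunction $\chi$. Take $d\ell=\chi\,dS$ on $B$, and $1<\lambda<\lambda_0$. The continuous function $\omega(y)=2\ell(K_y)$ equals $\lambda_0p\chi$ at $S$-almost every point of $B$.

If no $\delta$ served, there would be counterexamples $g_j\to h$ in $C^1(B)$ and $\Gamma_j=\varepsilon_j\hat\Gamma_j$, with $\varepsilon_j\to0$ and $\hat\Gamma_j$ a convex combination of the $K_y$. Along a subsequence, $\hat\Gamma_j$ converges uniformly on $\bar B$ to a positive function $\hat\Gamma$.

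Let $u_j$ be $1+g_j/\Gamma_j$, truncated to $[0,1]$. Then $u_j\to\mathbf 1_A$ in $L^1(B)$. Its gradient vanishes almost everywhere outside $\{-\Gamma_j<g_j<0\}$. Inside this set, for large $j$,

$$|\nabla u_j|\le\frac{|\nabla g_j|+|\nabla\Gamma_j|}{\Gamma_j}\le\frac p{\Gamma_j}.$$

The left side of (6), divided by $\varepsilon_j$, is thus at least $\int_B(\omega\rho\hat\Gamma_j/p)|\nabla u_j|\,dx$. Total variation is lower semicontinuous on open sets *(ref. 1)*, and hence also with a nonnegative lower semicontinuous weight. The lower limit is therefore at least

$$\int_B(\omega\hat\Gamma/p)\,dS=\lambda_0\ell(\hat\Gamma)>\lambda\ell(\hat\Gamma).$$

This contradiction proves the lemma.

Surround each unstable equilibrium by the open $H$-ball of radius $\delta/2$, with $\delta$ from the lemma. Countably many of these balls cover all unstable equilibria. Since $L$ is compact, it suffices to prove

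$$\mathbf P(L\subset U_1\cup\dots\cup U_J)=0\tag{7}$$

for any finite collection of them. Let $B_j,\ell_j$ be the corresponding objects, and let $\lambda,\delta$ be the smallest of the corresponding constants. Let $B_*$ be a ball with $\mu(B_*)>0$ containing all the $B_j$, and put $\kappa=\inf_{B_*\times B_*}K$. Choose $\Lambda>1$ so large that

$$\tfrac12\kappa\,\ell_j(K_0)\Lambda^\lambda>2\Lambda\,\ell_j(1)\quad\text{for every }j.\tag{8}$$

In the coupling, let $N_t$ be the sum of the coefficients of the terms $K_y$ in $\Delta_t$ with $y\in B_*$. The extra stimuli ensure that $N_t\to\infty$. Consider the event that the limit set of $V^-$ lies in $\bigcup U_j$. We claim that almost surely on this event, for all large $t$,

$$N_{\Lambda t}>\min(2\Lambda N_t,\ \delta t).\tag{9}$$

Suppose that (9) fails at a large $t$. By (3) and compactness, $h_u^-$ stays in a single $U_j$ for $t\le u\le\Lambda t$. Let $\Gamma_u$ be $\kappa N_tK_0$ plus the terms added to $\Delta$ during $(t,u]$ by stimuli in $B_j$. Then $\Gamma_u\le\Delta_u$ on $B_j$, and its coefficients sum to at most $N_u\le\delta u$. Lemma 1 applies to $V^-_u/u$ and $\Gamma_u/u$.

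Let $Q_u$ be the sum of $2\ell_j(K_y)$ over all ordinary stimuli $y\in B_j$, up to time $u$, on which the copies disagree. By (6), its compensator grows on our interval at a rate of at least $\lambda\ell_j(\Gamma_u)/u$. The jumps of $Q$ are bounded, and $Q_u\le\ell_j(1)N_u$. By the martingale strong law, $Q_u$ differs from its compensator by $o(N_u)$. On our interval this error is $o(N_t)$, since $N_{\Lambda t}\le2\Lambda N_t$. Consequently

$$\ell_j(\Gamma_u)\ge\tfrac12\kappa\,\ell_j(K_0)N_t+\lambda\int_t^u\ell_j(\Gamma_r)\frac{dr}r.$$

Gronwall's argument gives $\ell_j(\Gamma_{\Lambda t})\ge\frac12\kappa\,\ell_j(K_0)\Lambda^\lambda N_t$. But $\ell_j(\Gamma_{\Lambda t})\le2\Lambda\ell_j(1)N_t$, contrary to (8). This proves (9).

Iteration of (9) gives $\liminf N_t/t\ge\delta/\Lambda^2$. Take $Y=\liminf_t\int h_t\,d\mu$. On our event,

$$Y(V^+)-Y(V^-)\ge\frac\delta{\Lambda^2}\inf_{B_*}D>0.$$

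This bound does not depend on $n$, so by (4) the probability of the event tends to zero. It also tends to the probability in (7). The Proposition follows.

## 5. SOME ISOPERIMETRIC ESTIMATES

Let $h$ be an equilibrium, with $f=\operatorname{sgn}h$, and write

$$\operatorname{Per}_x(B)=\frac1{D(x)}\int_BK(x,y)\,dS(y).$$

This is the perimeter of $A$ within $B$, weighted by the density of $\nu_x$. At a zero $x$ of $h$, we have, for every point $c$,

$$\nu_x(A)=\tfrac12,\qquad \frac{\nabla h(x)}{D(x)}=\int(y-c)f(y)\,d\nu_x(y).\tag{10}$$

Each boundary point thus sees its environment cut exactly in half.

**LEMMA 2:** *Let $h$ be stable and let $B$ be a Borel set. Suppose that every zero $x$ of $h$ in $B$ satisfies*

$$2\operatorname{Per}_x(B)>|\nabla h(x)|/D(x).\tag{11}$$

*Then $h$ has no zero in $B$.*

Apply (2) to the indicator of a cube $Q$ of diameter one. Since $|\nabla h|\le1$, this gives $2e^{-1/2}S(Q)^2\le S(Q)$, so $S(Q)\le1$. Hence $\operatorname{Per}_x(\mathbb R^d)$ is finite, and

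$$\int|\nabla h|\,dS\le\sup_y\int|x-y|K(x,y)\,dS(x)<\infty.$$

By monotone convergence, (2) holds for $\psi=\mathbf 1_B$, with both sides finite. If $h$ had a zero in $B$, then (11) would give $S(B)>0$. Integrating (11) over $B$ against $D\,dS$ would then contradict (2). This proves the lemma.

A probability measure $\gamma$ is *strongly log-concave with parameter $v$* if its density is $e^{-|y|^2/2v}$ times a log-concave function. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $I=\phi\circ\Phi^{-1}$. We use two known facts about such a measure.

**(i)** The inequality of Bakry and Ledoux *(ref. 2)* states that $\Phi^{-1}(\gamma(A^r))\ge\Phi^{-1}(\gamma(A))+r/\sqrt v$, where $A^r$ is the $r$-neighborhood of $A$. In its equivalent perimeter form, it states that the $\gamma$-weighted perimeter of $A$, within the interior of the support, is at least

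$$\frac{I(\gamma(A))}{\sqrt v}\ \ge\ \sqrt{\frac2{\pi v}}\,\min\{\gamma(A),1-\gamma(A)\}.\tag{12}$$

**(ii)** The marginal of $\gamma$ along a unit vector $e$ is strongly log-concave with the same parameter *(ref. 15)*. It is therefore the image of $N(0,v)$ under a nondecreasing 1-Lipschitz map *(ref. 4)*. If $a$ is its median, it follows that

$$\int|e\cdot y-a|\,d\gamma(y)\le\sqrt{2v/\pi}.\tag{13}$$

Equality requires the map to be a translation, so that the marginal is normal with variance $v$.

## 6. THE CLASS C THEOREM

**THEOREM 1:**

*Let $\rho$ be log-concave. For every dimension, width and start, $V_n/n$ almost surely converges to $D$ or to $-D$, uniformly on bounded sets. In particular, $\mu\{V_n\ge0\}$ tends to $0$ or $1$.*

**COROLLARY:**

*A positive $C^1$ density $\rho$ on $\mathbb R^d$ is log-concave if and only if this collapse occurs, for every width and start, in every environment with density proportional to $q\rho$, where $q$ is log-concave with compact support and positive integral.*

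Let $x$ be a zero of a stable equilibrium. The measure $\nu_x$ is strongly log-concave with parameter 1. By (10) and (12),

$$2\operatorname{Per}_x(\mathbb R^d)\ge\sqrt{2/\pi}.$$

The marginal of $\nu_x$ along $e$ has density $\exp(-(t-e\cdot x)^2/2)\,r(t)$, where $r$ is bounded by a multiple of the marginal of $\rho$. In particular $r$ is integrable. If this marginal were normal with variance 1, then $r$ would be a multiple of an exponential on the whole line, which is impossible. Thus (13) is strict, and (10) gives

$$|\nabla h(x)|/D(x)<\sqrt{2/\pi}.$$

By Lemma 2, a stable equilibrium has no zeros, and so equals $D$ or $-D$. Because $K>0$, these are the only members of $Z$ with norm $\|D\|$. The Proposition now gives $L=\{D\}$ or $L=\{-D\}$, which proves the theorem.

For the corollary we need a condition under which a response persists. Call a compact set $C$ *self-sustaining* if $\nu_x(C)>\frac12$ for every $x\in C$.

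**LEMMA 3:** *Assign signs to finitely many disjoint self-sustaining sets. Given almost any sequence of stimuli, a random start has positive conditional probability that every $V_n$, and every $h\in L$, has the assigned strict sign on each set.*

Take a set $C$ with sign $+$, and put $\Sigma_n=\sum_{i\le n}(2\cdot\mathbf 1_C(X_i)-1)K_{X_i}$. By the strong law in $H$, $\Sigma_n/n$ tends uniformly to $D(x)(2\nu_x(C)-1)$, which has a positive minimum on $C$. So $a=-\inf_{n\ge0}\min_C\Sigma_n$ is finite. If $V_0>a$ on $C$, induction gives $V_n\ge V_0+\Sigma_n>0$ on $C$, and every limit is positive there. The sign $-$ is symmetric. Finally, $H$ is dense in the continuous functions on any compact set, so the random start has full support there. It therefore meets all the required inequalities with positive probability. This proves the lemma.

One direction of the corollary is Theorem 1. For the other, suppose that $\log\rho$ is not concave along some line, which we take as the first axis. There are $z_1<z_2$ and $\theta$ such that $r(z)=e^{-\theta z}\rho(z,0)$ has $r'(z_1)<0<r'(z_2)$. Consider the one-dimensional environment proportional to $r$ on $J=(z_1-1,z_2+1)$. As $s\to0$,

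$$\int_J\operatorname{sgn}(y-z_2)\,e^{-(y-z_2)^2/2s^2}r(y)\,dy=2r'(z_2)s^2+o(s^2).$$

Since $\nu_x$ increases stochastically with $x$, the interval $[z_2,z_2+1]$ is self-sustaining for small $s$. So is $[z_1-1,z_1]$.

Fix such an $s$, and let $q(y)=e^{-\theta y_1}$ on $J\times(-\varepsilon,\varepsilon)^{d-1}$, with $q=0$ elsewhere. By uniform continuity, the two corresponding closed ends of this tube are self-sustaining for small $\varepsilon$. Lemma 3, with opposite signs, completes the proof.

## 7. THE CLASSIFICATION THEOREM

Now let $\mu=\sum_{i=1}^kw_i\mu_i$, with $w=\min w_i>0$. We consider two kinds of environment, and attach a *core* $B_i$ to each class.

**(A)** The $\mu_i$ are strongly log-concave and have disjoint compact convex supports $B_i$. The width is at most a positive number $s_0(\mu)$. The gaps between the classes may be arbitrarily narrow.

**(B)** The classes are $\mu_i=N(m_i,\sigma^2\mathrm{Id})$, and for $i\ne j$,

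$$d_{ij}=|m_i-m_j|\ge C_0\,\sigma\sqrt{\log(2/w)},$$

where $C_0$ depends only on $s/\sigma$. The core is

$$B_i=\{x:(x-m_i)\cdot(m_j-m_i)\le d_{ij}^2/4\ \text{ for all }j\ne i\}.$$

It omits at most a fraction $\sum_{j\ne i}\exp(-d_{ij}^2/32\sigma^2)$ of its class.

**THEOREM 2:**

*The constants $s_0$ and $C_0$ can be chosen so that the following holds in cases (A) and (B), for every start. Almost surely there are signs $\vartheta_1,\dots,\vartheta_k$ such that, on each compact subset of $B_i$, $\operatorname{sgn}V_n=\vartheta_i$ for all large $n$.*

**COROLLARY:**

*Let a sequence of response units obey (1), with the same stimuli and independent random starts. Almost surely, the terminal responses of finitely many of them give a different code word to each of the $k$ cores. In case (A), these units classify the environment without error after a finite time.*

Fix a core $B=B_i$, and rescale so that $s=1$. We shall find $v<1$, $\eta$ and $\varepsilon$, with

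$$2\eta+2\varepsilon<1-v,\tag{14}$$

such that two conditions hold for all $x\in B$:

1. The density of $\nu_x$ is at least $1-\eta$ times that of a strongly log-concave probability measure on $B$ with parameter $v$.
2. For every unit vector $e$, $\ \min_a\int|e\cdot y-a|\,d\nu_x\le\sqrt{2v/\pi}+\varepsilon$.

*Case (A).* In the original units, let $\sigma^2$ be a common parameter of the classes, $g$ their least distance, and $l$ the diameter of their union. By compactness, the balls of radius $g/2$ centered in that union have $\mu$-measure at least some $p>0$.

After rescaling, $\nu_x$ conditioned on $B$ has parameter $v=\sigma^2/(\sigma^2+s^2)$. Moreover

$$\nu_x(B^c)\le\frac{e^{-g^2/2s^2}}{p\,e^{-g^2/8s^2}}=:\eta.$$

By (13), we may take $\varepsilon=\eta l/s$. Both errors are exponentially small as $s\to0$, whereas $1-v$ is of order $s^2$. This gives (14).

*Case (B).* Put $v=\sigma^2/(1+\sigma^2)$. Completing the square gives

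$$\nu_x=\sum_j\pi_jN(c_j,v\,\mathrm{Id}),\qquad c_j=vx+(1-v)m_j,\qquad \pi_j\propto w_je^{-(1-v)|x-m_j|^2/2}.\tag{15}$$

For $x\in B$ and $j\ne i$, we have $\pi_j\le(w_j/w)e^{-(1-v)d_{ij}^2/4}$. The point $c_i$ lies in $B$, at distance at least $(1-v)d_{ij}/4$ from the $j$th bounding hyperplane. Using the $i$th component, conditioned on $B$, for condition 1, we may take

$$\eta=\sum_{j\ne i}\Big(\frac{w_j}we^{-(1-v)d_{ij}^2/4}+e^{-(1-v)^2d_{ij}^2/32v}\Big).$$

Using $a=e\cdot c_i$ for condition 2, we may take

$$\varepsilon=\sum_{j\ne i}\frac{w_j}w\,d_{ij}\,e^{-(1-v)d_{ij}^2/4}.$$

Since $k\le1/w$, a sufficiently large $C_0$, depending only on $v$, gives (14).

In either case, let $x\in B$ be a zero of a stable equilibrium. By (10), (12) and (14),

$$2\operatorname{Per}_x(B)\ge(1-2\eta)\sqrt{\frac2{\pi v}}>\sqrt{\frac{2v}\pi}+\varepsilon\ge\frac{|\nabla h(x)|}{D(x)}.$$

Lemma 2 shows that there is no such zero. By the Proposition, some member of $L$ therefore has a single strict sign on $B$, say positive.

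It remains to pass to all of $L$. In case (A), put $C_R=B$ for every $R$. In case (B), put $C_R=B\cap\{|x-m_i|\le R\}$. There is an $R_0$ such that

$$\nu_x(C_R)>\tfrac12\qquad(x\in C_{R+1},\ R\ge R_0).\tag{16}$$

In case (A) this follows from $\eta<\frac12$. In case (B) we use also $|c_i-m_i|\le v(R+1)$, which gives $\nu_x(C_R)\ge1-\eta-o(1)$ uniformly as $R\to\infty$.

An equilibrium which is positive on $C_R$ satisfies $h(x)\ge D(x)(2\nu_x(C_R)-1)$. By (16), positivity on $C_{R_0}$ is thus a closed condition on $L$, as well as an open one. Since $L$ is connected, all its members are positive on $C_{R_0}$. Repeated use of (16) makes them positive throughout $B$. As $L$ is compact, they have a common positive lower bound on each compact subset of $B$. This proves the theorem.

The sets $C_{R_0}$ belonging to the different classes are disjoint and self-sustaining. Given the stimuli, the response units are independent and identically distributed, and by Lemma 3 each pattern of signs has positive probability. Every pattern therefore occurs for some unit. This proves the corollary.

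## 8. THE CRITICAL BREADTH OF THE CLEFT

Let $\mu=\frac12N(me_1,\sigma^2\mathrm{Id})+\frac12N(-me_1,\sigma^2\mathrm{Id})$, with $m>0$. The Bayes rule is $\operatorname{sgn}x_1$. Put

$$b=\frac{ms}{\sigma\sqrt{\sigma^2+s^2}},\qquad \Theta=\frac{\sigma^2}{s^2}\;b\,e^{b^2/2}\int_0^be^{-t^2/2}\,dt.$$

**THEOREM 3:**

*In this environment, in every dimension:*

1. *If $\Theta<1$, the collapse of Theorem 1 occurs almost surely from every start.*
2. *If $\Theta>1$, then from a random start $V_n/n\to T(\operatorname{sgn}x_1)$ with positive probability. The response then converges to the Bayes rule off the plane $x_1=0$.*
3. *If $m\ge C_1\sigma$, where $C_1$ depends only on $s/\sigma$, then from every start $V_n/n$ almost surely converges to one of the four functions $\pm D$, $\pm T(\operatorname{sgn}x_1)$.*

Take $s=1$ and $v=\sigma^2/(1+\sigma^2)$. By (15), the coordinates are independent under $\nu_x$. The first is a mixture of two normal laws with variance $v$, means $vx_1\pm b\sqrt v$, and weights $\pi_\pm$. The others are normal with variance $v$.

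Let $\bar y$ be the mean of $\nu_x$ and $p$ the density of its first coordinate. With $t=(y_1-vx_1)/\sqrt v$, direct integration gives

$$\tau(y_1):=\frac1{p(y_1)}\int_{y_1}^\infty(z-\bar y_1)p(z)\,dz=v+2vb\,\frac{\pi_+\pi_-[\Phi(t+b)-\Phi(t-b)]}{\pi_+\phi(t-b)+\pi_-\phi(t+b)}.$$

By the Cauchy–Schwarz inequality,

$$\frac{\phi(t-b)}{\pi_-}+\frac{\phi(t+b)}{\pi_+}\ge2\phi(t)e^{-b^2/2}(1+\cosh bt).$$

On $[0,b]$, the function $\cosh(tr)$ is nondecreasing and convex in $r$, while $e^{-r^2/2}$ decreases. Chebyshev's integral inequality and the trapezoid bound give

$$\Phi(t+b)-\Phi(t-b)=2\phi(t)\int_0^b\cosh(tr)e^{-r^2/2}dr\le\phi(t)(1+\cosh bt)\int_0^be^{-r^2/2}dr.$$

Thus $v\le\tau\le\tau_*$, where $\tau_*=v+(1-v)\Theta$.

For a unit vector $u$, let $\xi=(\tau(y_1)u_1,vu_2,\dots,vu_d)$. Then $|\xi|\le\tau_*$. Identifying $\nu_x$ with its density, we have $\operatorname{div}(\nu_x\xi)=-u\cdot(y-\bar y)\nu_x$. Apply the divergence theorem to $A$; there is no term at infinity, since $\nu_x\xi$ is integrable. At a zero $x$ of a stable equilibrium, (10) gives

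$$|\nabla h(x)|/D(x)\le2\tau_*\operatorname{Per}_x(\mathbb R^d).$$

This perimeter is finite, by the proof of Lemma 2. It is positive because $\rho>0$ and $A$ bisects $\nu_x$. If $\Theta<1$, then $\tau_*<1$ and (11) holds. Part 1 follows as in Theorem 1.

Next put $\Phi_0=\Phi-\frac12$. For $0<z<m$ and $r=bz/m$, formula (15) shows that

$$\nu_{ze_1}\{y_1>z\}>\tfrac12\quad\Longleftrightarrow\quad\log\frac{\Phi_0(b+r)}{\Phi_0(b-r)}<2\sigma^2br.\tag{17}$$

The derivative of the logarithm at $r=0$ is $2\sigma^2b/\Theta$. If $\Theta>1$, these inequalities therefore hold on some interval $0<z\le z_0$.

Suppose that an equilibrium is positive on $\{x_1>z\}$, for such a $z$. The quantity $\nu_x\{y_1>z\}$ is a continuous increasing function of $x_1$ alone. By (17), the equilibrium is positive on a half-space with a smaller value of $z$. Taking the infimum, we find that positivity on $\{x_1\ge z_0\}$ implies positivity on $\{x_1>0\}$.

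The sets $C_R=\{x_1\ge z_0,\ |x|\le R\}$ satisfy (16), by (15) and (17). Apply Lemma 3 to $C_{R_0}$ and $-C_{R_0}$, with opposite signs. With positive probability, every member of $L$ is then positive for $x_1>0$ and negative for $x_1<0$. This proves part 2.

For $r\le b/2$, the derivative of the logarithm in (17) is at most $2\phi(b/2)/\Phi_0(b/2)$. For large $m$ we may consequently take $z_0=m/2$. The cores of Theorem 2 are $\{\pm x_1\ge m/2\}$, and its proof shows that all members of $L$ have a common sign on each. That sign extends to the corresponding open half-space, which proves part 3.

Since $\Theta$ increases with $m$, the equation $\Theta=1$ defines a single critical value $m_*$. As $s\to0$, $m_*$ tends to $\sigma$, the value at which the density becomes bimodal. For $s=\sigma$ it is about $1.24\,\sigma$. For large $s$ it is asymptotic to $2\sigma\sqrt{\log(s/\sigma)}$.

## 9. SIGNIFICANCE OF THE RESULTS

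For this perceptron, membership in Class C depends on the environment. With one and the same growth law, it loses every distinction within a log-concave population, and can keep a distinction between separated populations forever. In the mixtures of Theorem 2, collapse is the very process which makes the responses meaningful: it erases the accidental boundaries within each core.

The limits of the argument should be stated. A single response may give the same sign to all classes, as it does when $V_0=0$. We have not bounded the number of units in the corollary to Theorem 2, or the waiting time for rule (1). Theorem 3 leaves open the case $\Theta=1$, and the possibility of other terminal states for $m_*<m<C_1\sigma$. The coupling requires a positive kernel and binary responses, so it does not cover Rosenblatt's gamma system.

## REFERENCES

1. AMBROSIO, L., FUSCO, N., and PALLARA, D., *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press (2000).
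2. BAKRY, D., and LEDOUX, M., "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator", *Invent. Math.*, 1996, 123, p. 259.
3. BENAÏM, M., and FAURE, M., "Stochastic approximation, cooperative dynamics and supermodular games", *Ann. Appl. Probab.*, 2012, 22, p. 2133.
4. CAFFARELLI, L. A., "Monotonicity properties of optimal transportation and the FKG and related inequalities", *Comm. Math. Phys.*, 2000, 214, p. 547.
5. CASTEN, R. G., and HOLLAND, C. J., "Instability results for reaction diffusion equations with Neumann boundary conditions", *J. Differential Equations*, 1978, 27, p. 266.
6. FEDERER, H., *Geometric Measure Theory*, Springer (1969).
7. FREI, S., ZOU, D., CHEN, Z., and GU, Q., "Self-training converts weak learners to strong learners in mixture models", arXiv:2106.13805.
8. HILL, B. M., LANE, D., and SUDDERTH, W., "A strong law for some generalized urn processes", *Ann. Probab.*, 1980, 8, p. 214.
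9. JACOD, J., "Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales", *Z. Wahrsch. Verw. Gebiete*, 1975, 31, p. 235.
10. LAUX, T., and LELMI, J., "Large data limit of the MBO scheme for data clustering: Γ-convergence of the thresholding energies", arXiv:2112.06737.
11. MATANO, H., "Asymptotic behavior and stability of solutions of semilinear diffusion equations", *Publ. RIMS*, 1979, 15, p. 401.
12. MERTIKOPOULOS, P., HALLAK, N., KAVIS, A., and CEVHER, V., "On the almost sure convergence of stochastic gradient descent in non-convex problems", arXiv:2006.11144.
13. OYMAK, S., and GULCU, T. C., "Statistical and algorithmic insights for semi-supervised learning with self-training", arXiv:2006.11006.
14. PEMANTLE, R., "Nonconvergence to unstable points in urn models and stochastic approximations", *Ann. Probab.*, 1990, 18, p. 698.
15. PRÉKOPA, A., "On logarithmic concave measures and functions", *Acta Sci. Math. (Szeged)*, 1973, 34, p. 335.
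16. ROSENBLATT, F., "Two theorems of statistical separability in the perceptron", with appendix and discussion, in *Mechanisation of Thought Processes*, H.M.S.O., London (1959).
17. WEI, C., SHEN, K., CHEN, Y., and MA, T., "Theoretical analysis of self-training with deep networks on unlabeled data", arXiv:2010.03622.

## APPENDIX: WAITING TIME IN A FINITE UNIVERSE

A waiting time can be obtained for a related rule, in which a fixed sample is relabelled in rounds. Take $s=1$, a fixed 1-Lipschitz function $g$, and a threshold $r$. For independent stimuli $X_1,\dots,X_n$, set

$$y_i(0)=\operatorname{sgn}(g(X_i)-r),\qquad y_i(t+1)=\operatorname{sgn}\sum_{j\ne i}K(X_i,X_j)\,y_j(t).$$

Let $B$ be a convex body such that $\mu$, conditioned on $B$, is strongly log-concave with parameter $\sigma^2$. Suppose that $0<\eta\le1$ and that $\nu_x(B^c)\le\eta/8$ for $x\in B$. Put

$$v=\frac{\sigma^2}{1+\sigma^2},\qquad \varepsilon=\frac{2\eta\sqrt v}{1-v},\qquad \kappa=\min_BD.$$

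Let $t_*$ be the least nonnegative integer with $\varepsilon v^{-t_*}\ge\operatorname{diam}B$.

**THEOREM 4:**

*There is an interval of length $2\varepsilon$, independent of the sample, such that the following holds for each $r$ outside it. With probability at least $1-2n(t_*+1)e^{-c(n-1)\kappa\eta^2}$, all sample points in $B$ carry one fixed label from round $t_*$ onward. Here $c>0$ is an absolute constant.*

Let $\gamma_x$ be $\nu_x$ conditioned on $B$, which has parameter $v$. The derivative of $\gamma_x(A)$ in the direction $e$ is the covariance of $\mathbf 1_A$ and $e\cdot y$. Among sets of given measure, this is largest for an upper half-space. For a half-space, fact (ii) bounds it by the Gaussian value $\sqrt v\,I(\gamma_x(A))$, since the identity minus the map in (ii) is nondecreasing. Thus $z(x,A)=\Phi^{-1}(\gamma_x(A))$ is $\sqrt v$-Lipschitz in $x$ whenever it is finite. This is an analogue of the reverse isoperimetric estimate in *ref. 2*.

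Define deterministic sets by $A_0^\pm(r)=B\cap\{g\ge r\}$ and

$$A_{t+1}^-=\{x\in B:z(x,A_t^-)\ge\eta\},\qquad A_{t+1}^+=\{x\in B:z(x,A_t^+)>-\eta\}.$$

Let $r'\ge r+2\varepsilon$ and $\varepsilon_t=\varepsilon(1+v^{-t})$. We claim that $A_t^-(r)$ contains every point of $B$ within $\varepsilon_t$ of a point of $A_t^+(r')$. For $t=0$ this is the Lipschitz property of $g$. If it holds at $t$, and if $x\in A_{t+1}^+(r')$ and $|x'-x|\le\varepsilon_{t+1}$, then fact (i) gives

$$z(x',A_t^-(r))\ge-\eta+\varepsilon_t/\sqrt v-\sqrt v\,\varepsilon_{t+1}=\eta.$$

This proves the claim. Hence either $A_{t_*}^+(r')$ is empty or $A_{t_*}^-(r)=B$. The thresholds $r$ for which both $A_{t_*}^+(r)\ne\emptyset$ and $A_{t_*}^-(r)\ne B$ therefore lie in an interval of length $2\varepsilon$.

For $x\in A_{t+1}^-$, the variable $K(x,X)(2\cdot\mathbf 1_{A_t^-}(X)-1)$ is bounded by one in absolute value. Its second moment is at most $D(x)$, and its mean is at least

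$$D(x)\big[2(1-\eta/8)\Phi(\eta)-1\big]\ge D(x)\eta/3.$$

By Bernstein's inequality, the sum of $n-1$ independent copies is positive except with probability $e^{-c(n-1)\kappa\eta^2}$. The same holds for $x\in B\setminus A_{t+1}^+$, with $B\setminus A_t^+$ in place of $A_t^-$.

Condition on each $X_i$ in turn, and sum these probabilities over $i$ and $t\le t_*$. Outside the exceptional event, induction shows that the labels at round $t\le t_*$ are $+1$ on $A_t^-$ and $-1$ on $B\setminus A_t^+$. At round $t_*$ one of these sets is all of $B$. The inequalities for $t=t_*$ then preserve that label in every later round, which completes the proof.

In particular, suppose that $\mu$ is a fixed strongly log-concave law on $B$. We may take $\eta$ of order $\sqrt{(\log n)/n}$. For every initial threshold outside an interval of that order of length, the sample collapses in $O(\log n)$ rounds with probability tending to one.
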